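# Multi-agent evaluation with many agents: polynomial, quasi-polynomial, and exponential regimes of α-rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor completion has been proposed as a way to scale α-rank to large multi-agent systems, but the available guarantees grow exponentially with the number of agents $k$. This paper determines when such growth is necessary. We count the interactions needed to sample the α-rank distribution in total variation. We assume that observed payoffs lie in $[-1,1]$ and that each payoff tensor has atomic norm at most one, a convex substitute for low rank. Fix $\beta=(\xi-1)\alpha$, where $\xi$ is the population size. For $\beta<\ln(4/3)$, $O(k^2)$ interactions suffice, whatever the number $n$ of strategies per agent. For every $\beta>1$, potential games with $n=2$ need $k^{\Theta(\ln k)}$ interactions, whereas general-sum games need $2^{\Theta(k)}$. The upper bound for potential games is attained by tensor completion, with no bound on running time, and becomes $n\,k^{O(\ln^2k)}$ for general $n$. Finally, for $\beta$ above an absolute constant, we construct two games with rank-one payoff tensors whose payoffs differ by $2^{-\Omega(\sqrt k)}$ and whose α-rank distributions are almost disjoint. Such pairs of polymatrix games exist for every $\beta>1$, and this threshold is sharp when $n=\xi=2$.

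**Key words:** Strategy evaluation; α-rank; Tensor completion; Interaction complexity; Potential game

## 1 Introduction

In energy management and other multi-agent tasks, each of $k$ agents holds $n$ trained strategies, and the $n^k$ joint strategies must be compared by simulation. The α-rank method (Omidshafiei et al., 2019) scores them by the stationary distribution of an evolutionary Markov chain. Simulations are expensive and noisy, so the number of interactions is a central cost.

Rowland et al. (2019) gave a sample bound that requires observing every joint strategy, and Rashid et al. (2021) selected interactions by information gain. Du et al. (2021) used low-rank matrix completion for two agents. Sun et al. (2024) extended this approach to $k$ agents through tensor completion. Their guarantee needs on the order of $nr^{k-1}+r^{(k-1)/2}n^{k/2}$ entries at rank $r$, which is exponential in $k$ even for $r=1$. Yang et al. (2020) argued on computational grounds that α-rank does not scale in $k$. These works leave open whether tensor structure can remove the exponential dependence of the number of interactions on the number of agents.

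This paper answers that question for payoff tensors of bounded atomic norm. The answer depends on the effective ranking intensity $\beta$ and on whether the game has a potential. The contributions are as follows:

1. For $\beta<\ln(4/3)$, we sample α-rank from $O(k^2)$ noisy interactions, independently of $n$.

2. For potential games and every fixed $\beta$, tensor completion recovers the whole α-rank distribution from a number of interactions that is linear in $n$ and quasi-polynomial in $k$. For $n=2$ and $\beta>1$, the optimal number is $k^{\Theta(\ln k)}$.

3. For general-sum games and every fixed $\beta>1$, the optimal number is $2^{\Theta(k)}$. Moreover, α-rank amplifies payoff errors by a factor $2^{\Omega(\sqrt k)}$ in some polymatrix games and, for large constant $\beta$, in some rank-one games. Accurate completion therefore need not give an accurate evaluation.

Several ingredients are borrowed. The first result builds on the Fourier criterion of Holley and Stroock (1976) for binary spins, with a new norm that handles all $n$ uniformly, and on Bernoulli factories (Keane and O'Brien, 1994). The second uses the estimator of Ghadermarzy et al. (2019) and the exclusive-or argument of Santha and Vazirani (1986). Its lower bound hides a spike of the kind studied by Richard and Montanari (2014). All our lower bounds use mean-field metastability (Levin et al., 2010). The last construction uses redundant gates (von Neumann, 1956). Computation was embedded in the invariant measure of a noisy system, for a different purpose, by Braverman et al. (2015).

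## 2 System modeling and problem description

### 2.1 System modeling

Let $k\ge2$ and $S=\{1,\dots,n\}^k$. Agent $i$ has a payoff tensor $M^i:S\to\mathbb R$. An *interaction* at $s\in S$ returns a fresh random vector in $[-1,1]^k$ with mean $(M^1(s),\dots,M^k(s))$. We write $E_i$ for uniform averaging over coordinate $i$, $E$ for uniform averaging over $S$, and $\|g\|_2^2=Eg^2$. For a distribution $\mu$, $\mu(g)$ is the mean of $g$.

The *atomic norm*, called the M-norm by Ghadermarzy et al. (2019), is

$$\|g\|_A=\inf\Big\{\sum_l|c_l| : g=\sum_lc_l\,u_{l1}\otimes\cdots\otimes u_{lk},\ \|u_{lj}\|_\infty\le1\Big\}.$$

Its unit ball is the convex hull of the rank-one sign tensors. The norm is submultiplicative under entrywise products, and it does not increase under $E_i$ or under restriction of strategies. For $n=2$, we label the strategies $\pm1$. Then $\|g\|_A$ is the sum of the absolute Fourier coefficients of $g$.

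**All games in this paper satisfy $\|M^i\|_A\le1$ for every $i$.** This includes all rank-one tensors with entries in $[-1,1]$. Sums of $r$ such tensors are covered after rescaling, which multiplies $\alpha$ by $r$. Bounded multilinear rank alone does not imply the assumption.

A game has a *potential* $\Phi$ if, for every $i$, $M^i-\Phi$ does not depend on $s^i$. An example is a set of buildings, each rewarded by a term depending on its own strategy plus a shared system-level term. We call a game with $n=2$ *polymatrix* if each $M^i(s)$ is $s^i$ times an affine function of the other strategies.

### 2.2 Problem description

Let $\alpha>0$ be the ranking strength and $\xi\ge2$ the population size. The α-rank chain proposes a uniformly random unilateral deviation. If the deviating agent gains $\Delta$, the proposal is accepted with probability

$$\frac{1-e^{-\alpha\Delta}}{1-e^{-\xi\alpha\Delta}}=\frac{\psi(\beta\Delta)}{\xi},\qquad \beta=(\xi-1)\alpha,\qquad \psi(x)=\frac1{\mathbb E e^{-Ux}},\tag{1}$$

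where $U$ is uniform on $\{0,\frac1{\xi-1},\dots,1\}$. The α-rank distribution $\pi$ is the stationary distribution of this chain. The function $\psi$ is increasing, and $\psi(x)/\psi(-x)=e^x$. In a potential game, detailed balance therefore gives $\pi\propto e^{\beta\Phi}$.

An *evaluation algorithm* for a class of games chooses interactions adaptively and outputs a joint strategy whose law is within total variation distance $d_{\rm TV}\le1/4$ of $\pi$. It must do so for every game in the class and every admissible noise. The *interaction complexity* of the class is the least worst-case expected number of interactions of such an algorithm.

An estimate of $\pi$ can be sampled from, so our lower bounds also apply to estimation in total variation. We do not use entrywise error, because all masses may be exponentially small in $k$. Implied constants depend only on $\beta$.

## 3 Strategy evaluation at weak ranking intensity

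### 3.1 Sampling α-rank from noisy payoffs

Write $\psi(x)=1+\sum_{p\ge1}\psi_px^p$ and $a_p=|\psi_p|(2\beta)^p$. By Lemma A1, $\sum_{p\ge1} a_p<1/3$ when $\beta<\ln(4/3)$. Algorithm 1 uses this series to simulate a rescaled α-rank chain exactly, despite the noise.

**Algorithm 1** Direct sampling

1. Draw $s$ uniformly from $S$, and repeat steps 2–4 $T$ times.
2. Draw an agent $i$ and a strategy $b$ uniformly. Put $s'=(b,s^{-i})$.
3. Draw $p\ge1$ with probability $a_p$, and otherwise put $p=0$.
4. If $p=0$, move to $s'$ with probability $1/2$. Otherwise, interact $p$ times at each of $s'$ and $s$. Let $Y_l$ be half the $l$th observed payoff gain of agent $i$. Move to $s'$ with probability $\frac12(1+\operatorname{sgn}(\psi_p)Y_1\cdots Y_p)$.
5. Return $s$.

### 3.2 Complexity analysis

**Theorem 1** (Weak intensity) Let $\beta<\ln(4/3)$, $\gamma=(4-3e^\beta)/6$, and $0<\varepsilon<1$. With

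$$T=\big\lceil\gamma^{-1}k\,(k+\ln(2/\varepsilon))\big\rceil,$$

Algorithm 1 uses at most $T$ interactions in expectation, and its output law is within $\varepsilon$ of $\pi$ in total variation.

All proofs are given in the appendix.

## 4 Strategy evaluation of potential games by tensor completion

### 4.1 Estimating α-rank from a completed game

For larger $\beta$, the chain may mix exponentially slowly. We therefore estimate the game itself. Algorithm 2 economizes on interactions only, and we make no claim about its running time.

**Algorithm 2** Completion with a potential

1. Interact once at each of $m$ independent uniform joint strategies $s_t$, and observe payoffs $Y_t^i$.
2. Among potential games with all $\|\hat M^i\|_A\le1$, minimize $\sum_{t,i}(\hat M^i(s_t)-Y_t^i)^2$.
3. Return the α-rank distribution $\hat\pi$ of the minimizer.

### 4.2 Complexity analysis

Completion controls the error under the uniform distribution, while $\pi$ may concentrate on an exponentially small part of $S$. Lemma A3 transfers the error from one distribution to the other at quasi-polynomial cost.

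**Theorem 2** (Potential games) For every $\beta>0$ there is a constant $C$ with the following property. In every potential game and for $0<\varepsilon<1$, Algorithm 2 achieves $\mathbb E\,d_{\rm TV}(\hat\pi,\pi)\le\varepsilon$ if

$$m\ge n\,(k/\varepsilon)^{C\ln^2k}.$$

For $n=2$, $m\ge(k/\varepsilon)^{C\ln k}$ suffices.

**Theorem 3** (Matching lower bound) For every $\beta>1$, potential games with $n=2$ have interaction complexity $k^{\Theta(\ln k)}$.

Thus, for $n=2$ and $\beta>1$, active sampling can improve on uniform sampling by at most a constant factor in the exponent.

## 5 Limits of strategy evaluation in general-sum games

**Theorem 4** (General-sum games) For every $\beta>0$, the interaction complexity of general-sum games is $2^{O(k)}$, uniformly in $n$. For every $\beta>1$, it is $2^{\Omega(k)}$, already for $n=2$ and noiseless payoffs.

This lower bound hides a rare payoff feature. The next theorem concerns payoffs with no such features, and locates the difficulty in the sensitivity of α-rank itself.

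**Theorem 5** (Instability) There are absolute constants $\beta_1$ and $B$ such that the following holds for each of two classes of games with $n=2$:

1. $\beta\ge\beta_1$, and every $M^i$ has rank one with $\max|M^i|\le B\min|M^i|$;
2. $\beta>1$, and the game is polymatrix.

For all large $k$, the class contains games $M$ and $M'$ with

$$\max_{i,s}|M^i(s)-M'^i(s)|\le2^{-\Omega(\sqrt k)},\qquad d_{\rm TV}(\pi,\pi')=1-o(1).$$

Consequently, the class has interaction complexity $2^{\Omega(\sqrt k)}$.

**Corollary 1** (Sharp threshold) For polymatrix games with $n=\xi=2$, the interaction complexity is polynomial in $k$ if $\beta<1$, and is $2^{\Omega(\sqrt k)}$ if $\beta>1$.

The first half of the corollary follows from the classical condition of Dobrushin (1968).

## 6 Conclusions

For payoffs of atomic norm at most one, α-rank can be sampled from $O(k^2)$ interactions at weak intensity. For $\beta>1$ and two strategies per agent, the cost is $k^{\Theta(\ln k)}$ with a potential and $2^{\Theta(k)}$ without one. A shared system-level objective therefore lets tensor completion avoid exponentially many interactions. Rank one alone does not give even a quasi-polynomial bound at large intensity.

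Three gaps remain. For $\ln(4/3)\le\beta\le1$, we do not determine the complexity of either general class. For $n>2$, the exponent in Theorem 2 has an extra logarithm. The exponent $\sqrt k$ in Theorem 5 may not be optimal. Our results concern the distribution $\pi$, and not the identification of its single largest entry.

## Appendix: Proofs of the theorems

Lemmas A1–A3 serve the upper bounds, and Lemmas A4 and A5 the lower bounds. Lemmas A6–A8 are needed for the construction in Theorem 5.

**Lemma A1** For $0\le y<\ln2$, $\sum_{p\ge1}|\psi_p|(2y)^p\le e^y-1$.

*Proof.* By symmetry of $U$, $\psi(2y)=e^y/R(y)$ with $R(y)=\mathbb E\cosh((2U-1)y)$. Both $e^y-R$ and $R-1$ have nonnegative Taylor coefficients. Expanding $\psi(2y)-1=(e^y-R)/(1+(R-1))$ bounds the sum by $(e^y-R)/(2-R)$. This is at most $e^y-1$, since $1\le R\le e^y<2$. ∎

Define $P=\frac1k\sum_iP_i$, where, with $b$ uniform,

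$$P_if(s)=f(s)+\tfrac12\mathbb E_b\big[\psi(x)(f(b,s^{-i})-f(s))\big],\qquad x=\beta(M^i(b,s^{-i})-M^i(s)).$$

For $u\in\mathbb R^n$, let $|u|_*=\mathbb E\max(|u(a)|,|u(b)|)$, with $a,b$ independent and uniform. For $f:S\to\mathbb R$, put

$$\|f\|_*=\inf\Big\{\sum_l\prod_j|u_{lj}|_*:f=\sum_l\bigotimes_ju_{lj}\Big\},\qquad [f]=\min_{c\in\mathbb R}\|f-c\|_*.$$

Since $|u|_*\ge\mathbb E|u(a)|$, we have $|Ef|\le\|f\|_*$, and each $E_i$ is a contraction in this norm.

**Lemma A2** Under the assumptions of Theorem 1, $\|Pf\|_*\le\|f\|_*$ and $[Pf]\le(1-\gamma/k)[f]$.

*Proof.* For $u\in\mathbb R^n$ with mean $\bar u$, let $Du(a)=\mathbb E_b|u(a)-u(b)|$ and $\Gamma=\mathbb E\,Du(a)$. The identity $\max(|y|,|y'|)=\frac12|y+y'|+\frac12|y-y'|$ gives

$$|u|_*\ge|\bar u|+\Gamma/2.$$

The triangle inequality gives $Du\ge\Gamma/2$ pointwise. Hence

$$|u-\bar u|_*\le|Du|_*=2\Gamma-\mathbb E\min(Du(a),Du(b))\le3\Gamma/2.$$

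Insert an atomic decomposition of $M^i$ into the series of $\psi$. By Lemma A1,

$$\psi(x)-1=\sum_lc_l\,g_l(s^i,b)\,w_l(s^{-i}),\qquad\sum_l|c_l|\le\delta:=e^\beta-1,$$

where $|g_l|\le1$ and each $w_l$ is a tensor product of vectors bounded by one.

Let $f=u\otimes v$, with $u$ in coordinate $i$ and $v=\bigotimes_{j\ne i}v_j$. Put $V=\prod_{j\ne i}|v_j|_*$. Then

$$P_if=\tfrac12(u+\bar u)\otimes v+\tfrac12\sum_lc_l\,u_l\otimes(w_lv),\qquad|u_l|\le Du.$$

The norm $|\cdot|_*$ is monotone in absolute values, so

$$\|P_if\|_*\le\big(|u|_*-\Gamma/4+3\delta\Gamma/4\big)V,\qquad\|f-E_if\|_*\le3\Gamma V/2.$$

As $\gamma=(1-3\delta)/6$, we get $\|P_if\|_*+\gamma\|f-E_if\|_*\le|u|_*V$. By subadditivity, every $f$ satisfies

$$\|P_if\|_*+\gamma\|f-E_if\|_*\le\|f\|_*.$$

Telescoping gives $[f]\le\|f-Ef\|_*\le\sum_i\|f-E_if\|_*$. Averaging over $i$ therefore yields $\|Pf\|_*\le\|f\|_*-(\gamma/k)[f]$. Apply this to $f-c$ with the optimal $c$. ∎

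**Lemma A3** (Transfer of error) Let $\mu$ be a distribution on $S$ such that $\mu(s)\le K\mu(s')$ whenever $s$ and $s'$ differ in one coordinate. If $\|g\|_A\le1$, then

$$|\mu(g)|\le e\,\|g\|_2^{\omega}.$$

Here $\omega=c/\ln k$ for $n=2$ and $\omega=c/\ln^2k$ in general, where $c>0$ depends only on $K$ and $\omega\le1$.

*Proof.* First let $n=2$. Given the earlier coordinates, each coordinate has mean at most $\rho=(K-1)/(K+1)$ in absolute value. Choose an even $q=O(\ln k)$, $q\ge2$, with $\rho^q\le1/k$.

Multiply $q$ independent samples from $\mu$ coordinatewise. Given the earlier coordinates of all samples, each coordinate of the product is $+1$ with probability at most $(1+\rho^q)/2$. Writing $\chi_J=\prod_{j\in J}s^j$, we obtain

$$\sum_J\mu(\chi_J)^q=2^k\Pr(\text{the product is all }+1)\le(1+\rho^q)^k\le e.$$

The Fourier coefficients satisfy $\sum_J|\hat g(J)|\le1$ and $|\hat g(J)|\le\|g\|_2$. Jensen's inequality gives

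$$|\mu(g)|\le\Big(\sum_J|\hat g(J)|\,\mu(\chi_J)^q\Big)^{1/q}\le(e\|g\|_2)^{1/q}.\tag{A1}$$

For general $n$, draw $s\sim\mu$ and an independent uniform $s'$. Order each pair $(s^j,s'^j)$ at random. Given the ordered pairs, the position of $s$ in the resulting binary cube has law proportional to $\mu$, so (A1) applies on that cube. Averaging over the pairs gives

$$|\mu(g)|\le\big(e^2F(1/2)\big)^{1/(2q)},\qquad F(z)=\mu\Big(\prod_j\big(zI+(1-z)E_j\big)\,g^2\Big).\tag{A2}$$

We bound the polynomial $F$ on three complex discs. Put $r=1/(2K)$. Under $\mu$, each strategy has conditional probability at most $K/n$ given any set of other coordinates. Also, $g^2$ is a convex combination of sign tensors $\bigotimes_j u_j$. Each of them contributes the mean of $\prod_jf_j(s^j)$, where $f_j=zu_j+(1-z)\bar u_j$.

- If $|z-\frac12|\le\frac12$, then $f_j(a)$ is an average of numbers of modulus $1$ or $|2z-1|$. Hence $|F(z)|\le1$.
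- If $|z|\le r$, the mean of $|f_j(s^j)|$ given the earlier coordinates is at most $|\bar u_j|+rK(1-\bar u_j^2)\le1$. Hence $|F(z)|\le1$.
- If $|z|\le r/k$, expand the product in (A2). The marginal of $\mu$ on a set $J$ has density at most $K^{|J|}$. Hence $|F(z)|\le(|1-z|+K|z|)^k\|g\|_2^2\le e\|g\|_2^2$.

We may assume $e\|g\|_2^2\le1$, since otherwise the lemma is trivial. Hadamard's three-circles theorem gives $|F(z)|\le(e\|g\|_2^2)^{\ln2/\ln k}$ for $|z|\le r/2$. This disc contains a fraction at least $r/4$ of the circle $|z-\frac12|=\frac12$. Subharmonicity of $\ln|F|$ yields

$$F(1/2)\le(e\|g\|_2^2)^{r\ln2/(4\ln k)}.$$

Substituting into (A2) completes the proof. ∎

In the noisy lower bounds, the observed payoffs are independent $\pm1$ variables with the required means.

**Lemma A4** For games $M$ and $M'$, put $\delta(s)=\min\{1,k\max_i|M^i(s)-M'^i(s)|\}$. The output laws of an algorithm on the two games differ in total variation by at most $\mathbb E_M\sum_t\delta(s_t)$, where the $s_t$ are its interactions.

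*Proof.* Couple the two runs until their observations first differ. At $s$, this happens with probability at most $\delta(s)$. ∎

For the remaining lemmas, $n=2$ and $\beta M^i(s)=s^ih_i(s^{-i})$. We call $h_i\in[-\beta,\beta]$ the *field* of agent $i$. We run the chain in continuous time, with agent $i$ flipping at rate $\psi(-2s^ih_i)/2$. This preserves $\pi$, and all rates lie between two positive constants.

For a group of $N$ agents, let $x$ be their mean strategy and $x^{(i)}=x-s^i/N$. Let $Z_t$ be the martingale part of $x(t)$. The group is *$\eta$-regular* on a time interval $I$ if

$$|Z_t-Z_u|\le\eta(1+|t-u|)/2\quad\text{for all }t,u\in I.$$

**Lemma A5** (Groups) Fix $\eta>0$. Whatever the fields and the initial state, a group fails to be $\eta$-regular on $I$ with probability at most $2(|I|+1)e^{-cN}$, where $c=c(\beta,\eta)>0$. Within an interval of regularity, the following statements and their mirror images hold.

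(a) If all fields in the group are at least $h$ at almost all times in $[u,t]$, then $x(t)\ge\min(x(u),\tanh h)-\eta$. If also $t-u\ge\ln(2/\eta)$, then $x(t)\ge\tanh h-2\eta$.

(b) If $|t-u|\le\eta/(2\cosh\beta)$, then $|x(t)-x(u)|\le2\eta$.

(c) Let $H$ be continuous and nondecreasing, with $\tanh H(y)>y$ on $[y_1,y_2]$. Let $\eta$ be small enough in terms of $H,y_1,y_2$, and let $N\ge1/\eta$. Suppose $x(u)\ge y_1$. For as long as all fields satisfy $h_i\ge H(x^{(i)})$, we have $x\ge y_1-\eta$, and $x\ge y_2-\eta$ from time $u+W$ on. The constant $W$ does not depend on $N$.

*Proof.* The jumps of $Z$ have size $2/N$ and total rate $O(N)$. Thus, for a constant $C$, $\exp(\vartheta NZ_t-C\vartheta^2Nt)$ is a supermartingale whenever $|\vartheta|\le1$. By the maximal inequality, $Z$ oscillates by more than $\eta/4$ on a unit interval with probability at most $2e^{-cN}$. A union bound proves the first claim.

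If all fields are at least $h$, monotonicity of $\psi$ shows that the drift of $x$ is at least $v(\tanh h-x)$, where

$$v=\tfrac12(\psi(2h)+\psi(-2h))\in[1,\cosh h].$$

Integration by parts and regularity give $|\int_u^te^{-v(t-t')}\,dZ_{t'}|\le\eta(1+1/v)/2\le\eta$. Therefore

$$x(t)\ge\tanh h+(x(u)-\tanh h)e^{-v(t-u)}-\eta.$$

This proves (a). Taking $h=-\beta$, together with the mirror image, proves (b).

For (c), choose $\eta$ so that $\tanh H(y-2\eta)\ge y+3\eta$ on $[y_1,y_2]$. Suppose $x\ge y$ at some time, with $y\in[y_1,y_2]$. Until $x$ first falls below $y-\eta$, all fields are at least $H(y-2\eta)$. By (a), such a fall cannot occur, and $x\ge y+\eta$ after time $\ln(2/\eta)$. Iterate a bounded number of times. ∎

A *switch* is a group with fields $h_i=H_b(x^{(i)})$. In the rank-one case we take $H_b(x)=e^{3x+b}$. In the polymatrix case we take $H_b(x)=\frac{1+\beta}2x+b$.

**Lemma A6** (Switches) There are an interval $[b_-,b_+]$, an affine function $w$ of $x$, and constants $c,C,W>0$ such that the following hold for large $N$, uniformly in $b\in[b_-,b_+]$.

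(a) From any state with $w\ge2$, with probability at least $1-e^{-cN}$, we have $w\ge1$ during $[0,e^{cN}]$ and $w\ge3$ during $[W,e^{cN}]$. The same holds for $-w$.

(b) The switch is reversible. In stationarity, $\Pr(|w|<2)\le e^{-cN}$. Moreover, $p_N(b):=\Pr(w\ge2)$ tends to $0$ at $b_-$ and to $1$ at $b_+$.

(c) Every transition probability over unit time is at least $e^{-CN}$.

*Proof.* Give a configuration with $j$ positive strategies the weight

$$\exp\Big(2\sum_{l=0}^{j-1}H_b\big((2l-N+1)/N\big)\Big).$$

These weights satisfy detailed balance. By Stirling's formula, the stationary law of $x$ is

$$\exp\big(N(G_b(x)-\max G_b)+O(\ln N)\big),\qquad G_b'=H_b-\operatorname{artanh}.\tag{A3}$$

We claim that, for some $b_0$, $G_{b_0}'$ has exactly three zeros $x_-<x_0<x_+$, all simple, and that $G_{b_0}(x_-)=G_{b_0}(x_+)$. In the polymatrix case, take $b_0=0$.

In the rank-one case, the zeros solve $b=\ln\operatorname{artanh}x-3x$ on $(0,1)$. The right side increases, decreases, and increases again, because $(1-x^2)\operatorname{artanh}x$ is unimodal with maximum above $1/3$. Hence there are three simple zeros when $b$ lies strictly between the two local extreme values. At the lower value the upper two zeros merge, and $G_b(x_+)<G_b(x_-)$. At the upper value the lower two merge, and the inequality reverses. Continuity gives $b_0$.

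In both cases, $G_b(x_+)-G_b(x_-)$ has derivative $\int_{x_-}^{x_+}\partial_bH_b>0$ in $b$. Fix $x_0$ at its value for $b_0$, and put $w=(x-x_0)/\kappa$. Choose $\kappa>0$ so small that $\{|w|\le5\}$ lies strictly between $x_-$ and $x_+$. Then choose a small interval $[b_-,b_+]$ around $b_0$ on which the three zeros persist and $\tanh H_b(x)-x$ has the sign of $w$ for $1\le|w|\le5$.

Now (A3) gives (b). Lemma A5(c), applied to $H_{b_-}$ on $2\le w\le4$ with $\eta\le\kappa$, gives (a). Its mirror image is applied to $H_{b_+}$. For (c), require each agent that must change to flip exactly once, and the others not to flip. ∎

**Lemma A7** (Gates) Fix $K_0\ge1$, and in the rank-one case assume $\beta\ge e^{12K_0}$. There are constants $\eta>0$ and $0<d<D$ with the following property. Let $u$ be an affine function of existing strategies whose absolute coefficients, including the constant term, sum to at most $K_0$. We can add a bounded number of groups and define an affine output $z$ such that, whenever these groups are $\eta$-regular on $[t-D,t]$:

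- $-1/8\le z(t)\le9/8$;
- $z(t)\ge7/8$ if $u\ge1/4$ at almost all times in $[t-D,t-d]$;
- $z(t)\le1/8$ if $u\le-1/4$ at almost all times in $[t-D,t-d]$.

*Proof.* In the rank-one case, use one group with field $e^{12u}$, and put $z=x$. The field is a product of functions of single strategies. It is positive, and it is at least $e^3$ or at most $e^{-3}$ in the two stated situations. Apply Lemma A5(a) and (b) with $\eta=1/100$.

In the polymatrix case, let $f(y)=\tanh(\beta y)$, with positive fixed point $m_\beta$. Use a chain of $L$ groups. The first has field $\beta u/K_0$, and each later one has field $\beta$ times the mean of its predecessor. Put $z=(1+x_L/m_\beta)/2$, where $x_L$ is the mean of the last group.

Choose $L$ so that the $L$th iterates of $f$ at $1/(4K_0)$ and at $1$ are within $m_\beta/8$ of $m_\beta$. Apply Lemma A5(a) to the groups in turn, and then (b) to the last group. For small $\eta$, the accumulated error is below $m_\beta/8$. We may take $d=\eta/(2\cosh\beta)$ and $D=d+L\ln(2/\eta)$. ∎

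We say that a gate *is 1* when $z\ge7/8$ and *is 0* when $z\le1/8$. Otherwise it is undefined. The input $u=\frac12-z_1-z_2$ gives a NOR gate. It is 0 at time $t$ if at each time in $[t-D,t-d]$ some input is 1. It is 1 if both inputs are 0 throughout that interval.

A *flip-flop* consists of the gates $q=\mathrm{NOR}(\mathsf{clr},\bar q)$ and $\bar q=\mathrm{NOR}(\mathsf{set},q)$. A *latch* with data $(y,\bar y)$ is a flip-flop with $\mathsf{set}=\mathrm{NOR}(\bar y,\mathsf{hold})$ and $\mathsf{clr}=\mathrm{NOR}(y,\mathsf{hold})$. A pair of gates *shows* a bit $v$ if it equals $(v,1-v)$.

**Lemma A8** (Circuits) Suppose all gates obey the NOR rule above.

(a) If $\mathsf{clr}=0$ on $[a,a']$ and $\mathsf{set}=1$ on $[a,a+2D]$, then $(q,\bar q)$ shows 1 on $[a+2D,a']$. The symmetric statement holds for 0.

(b) Suppose $\mathsf{hold}=0$ on $[a,a+3D]$, where $a+3D\le a'$. Suppose that at each time in $[a,a']$ either $\mathsf{hold}=1$ or the data show $v$. Then the latch shows $v$ on $[a+3D,a']$.

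(c) If the inputs of an acyclic circuit of depth at most $\Lambda$ are constant on $[a,a']$, its output is correct on $[a+\Lambda D,a']$. If the circuit ends with $j$ inverters, the output stays correct until $a'+jd$. One input of a NOR gate may be undefined if the other is 1.

*Proof.* In (a), $\bar q=0$ on $[a+D,a+2D]$, so $q=1$ at time $a+2D$. If the conclusion holds up to time $t$, then $\mathsf{set}$ or $q$ is 1 at every time in $[a,t]$, and $\bar q=0$ on $[a+D,t]$. The NOR rule extends the conclusion to $\min(t+d,a')$.

In (b), take $v=1$ by symmetry. Then $\mathsf{clr}=0$ on $[a+D,a']$ and $\mathsf{set}=1$ on $[a+D,a+3D]$, so (a) applies.

For (c), a gate whose inputs are correct on $[a,a']$ is correct on $[a+D,a'+d]$. Use induction on the depth. ∎

**Proof of Theorem 1** The variables $Y_l$ are independent with mean $x/(2\beta)$, where $x=\beta(M^i(s')-M^i(s))$. A proposal is therefore accepted with probability $\psi(x)/2$. Thus Algorithm 1 runs the chain $P$, whose stationary distribution is $\pi$ by (1). By Lemma A1 with $y=2\beta$, the expected number of interactions per step is

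$$\sum_p2p\,a_p\le\sum_p2^pa_p\le e^{2\beta}-1<1.$$

Since $\pi(f)=\lim_tEP^tf$, Lemma A2 gives $|\pi(f)|\le\|f\|_*$. Hence $|Ef-\pi(f)|\le2[f]$. The indicator of a point has norm at most $(2/n)^k$, so every $\mathcal E\subseteq S$ has $\|1_{\mathcal E}\|_*\le2^k$. Therefore

$$|EP^T1_{\mathcal E}-\pi(\mathcal E)|\le2[P^T1_{\mathcal E}]\le2^{k+1}e^{-\gamma T/k}\le\varepsilon.\qquad∎$$

**Proof of Theorem 2** We use three standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26):

- The expected excess risk of empirical risk minimization is at most twice the expected Rademacher complexity of the loss class.
- An $L$-Lipschitz loss multiplies Rademacher complexity by at most $L$.
- The convex hull of $N$ functions bounded by one has Rademacher complexity at most $\sqrt{2\ln N/m}$.

Our loss is a sum of $k$ terms, each with $L=4$ and $N\le2^{nk}$. Hence

$$\mathbb E\sum_i\|\hat M^i-M^i\|_2^2\le10k\sqrt{nk/m}.$$

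Normalize both potentials to have uniform mean zero, and let $g=\hat\Phi-\Phi$. Since $(I-E_i)\Phi=(I-E_i)M^i$, and likewise for $\hat\Phi$,

$$g=\sum_iE_{i+1}\cdots E_k(I-E_i)(\hat M^i-M^i).$$

The summands are orthogonal. Thus $\|g\|_2^2\le\sum_i\|\hat M^i-M^i\|_2^2$ and $\|g\|_A\le4k$.

Both $\pi$ and $\hat\pi$ satisfy the hypothesis of Lemma A3 with $K=e^{2\beta}$. Apply that lemma to $g/(4k)$ and use Pinsker's inequality:

$$4d_{\rm TV}(\hat\pi,\pi)^2\le\mathrm{KL}(\hat\pi\|\pi)+\mathrm{KL}(\pi\|\hat\pi)=\beta(\hat\pi(g)-\pi(g))\le8e\beta k\|g\|_2^\omega.$$

By Jensen's inequality, $m\ge100nk^3(2e\beta k/\varepsilon^2)^{4/\omega}$ suffices. The two values of $\omega$ give the two claims. ∎

**Proof of Theorem 3** Theorem 2 gives the upper bound. For the lower bound, assume $k=N^2$; any remaining agents receive payoff zero. Divide the agents into $N$ groups of size $N$, with means $x_1,\dots,x_N$.

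Fix $\theta\in(1,\beta)$ and $\lambda=\beta-\theta$. Let $m_\theta>0$ solve $\tanh(\theta m_\theta)=m_\theta$, and put $a=m_\theta/4$. Let $p=\Theta(\ln k)$ be the largest odd integer with $a^p\ge N^{-1/2}$. For $z\in\{\pm1\}^N$, define

$$y_z=\frac1N\sum_jz_jx_j,\qquad\beta\Phi_z=\frac{\theta N}2\sum_jx_j^2+\frac{\lambda k}{p}\,y_z^p,\qquad M_z^i=(I-E_i)\Phi_z.$$

At most a fraction $p/k$ of the $k^p$ monomials of $y_z^p$ involve $s^i$. Hence $\|M^i_z\|_A\le(\theta+\lambda)/\beta=1$. Let $M_0$ be the game without the term $y_z^p$.

Under $\pi_0$ the groups are independent and symmetric. By formula (A3) with $H_b(x)=\theta x$, each satisfies $z_jx_j\ge2a$ with probability at least $1/3$ for large $N$. Thus $\pi_0(y_z\ge2a)\ge3^{-N}$. Since $p$ is odd,

$$\pi_z(y_z<a)\le3^N\exp\Big(-\frac{\lambda k}p\big((2a)^p-a^p\big)\Big)\le3^Ne^{-\lambda N^{3/2}/p}=o(1).$$

On $M_z$, an evaluation algorithm must therefore output a point with $y_z\ge a$ with probability at least $3/4-o(1)$.

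Now draw $z$ uniformly and run the algorithm on $M_0$. Its interactions and output are independent of $z$. For each fixed $s$, Hoeffding's inequality gives $|y_z(s)|\le N^{-1/4}$, except with probability $2e^{-\sqrt N/2}$. In particular, the output has $y_z\ge a$ with probability $o(1)$. When $|y_z(s)|\le N^{-1/4}$, the mean value theorem gives

$$|M_z^i(s)-M_0^i(s)|\le(N^{-1/4}+2/k)^{p-1}.$$

By Lemma A4, the expected number $Q$ of interactions satisfies

$$Q\big(2e^{-\sqrt N/2}+k(2N^{-1/4})^{p-1}\big)\ge3/4-o(1).$$

Hence $Q=k^{\Omega(\ln k)}$. ∎

**Proof of Theorem 4** For the upper bound, propose moves as in Algorithm 1 and accept with probability $\psi(x)/\psi(2\beta)\ge e^{-2\beta}$. Every $k$-step transition probability is at least

$$k!\,\big(e^{-2\beta}/(kn)\big)^k\ge e^{-(2\beta+1)k}n^{-k}.$$

So the chain is within $1/8$ of $\pi$ after $T=2^{O(k)}$ steps. The acceptance probability is 1-Lipschitz in $x$. Estimating $x$ from $O(T^2)$ fresh interactions simulates each step to within $1/(8T)$.

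For the lower bound, choose $\theta\in(1,\beta)$ and $\lambda=\beta-\theta$ so that $\tanh(\theta y+\lambda)>y$ on $[-1,0]$. This holds at $\theta=1$, and hence for $\theta$ near 1. The inequality also holds on $[0,m_\theta/2]$, with $m_\theta$ as above.

Let $N'=\lfloor\delta k\rfloor$ agents have payoff zero, where $\delta>0$ is a small constant. For $z\in\{\pm1\}^{N'}$, the other $N=k-N'$ agents form a group with fields

$$h_i=\theta x^{(i)}\pm\lambda\cdot1[\text{the }N'\text{ agents play }z].$$

These games $M_{z,\pm}$ have atomic norm at most one. We show that $\pi_{z,+}(x>0)\to1$. Symmetry then gives $\pi_{z,-}(x<0)\to1$.

We apply Lemma A5(c) to $H(y)=\theta y+\lambda$ on $[-1,m_\theta/2]$, and to $H(y)=\theta y$ on $[m_\theta/4,m_\theta/2]$. Fix $\eta\le m_\theta/8$ and $W$ that serve both cases.

In each time block of length $1+W$, the $N'$ agents play $z$ throughout the last $W$ time units with conditional probability at least $e^{-CN'}$. Start in stationarity and run $\lceil e^{2CN'}\rceil$ blocks. With probability $1-o(1)$, some block has this property. If $\delta$ is small, the group is also regular throughout with probability $1-o(1)$. That block raises $x$ to at least $m_\theta/2-\eta$, after which $x\ge m_\theta/4-\eta>0$. The final state has law $\pi_{z,+}$, which proves the claim.

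Suppose an algorithm makes $Q$ expected interactions on the game without the indicator. For some $z$, the probability that it ever queries a profile containing $z$ is at most $Q2^{-N'}$. Its output laws on $M_{z,+}$ and $M_{z,-}$ then differ by at most $2Q2^{-N'}$, even with exact payoffs. They must differ by at least $1/2-o(1)$. Hence $Q=2^{\Omega(k)}$. ∎

**Proof of Theorem 5** We build a game whose dynamics measure one of its own payoff parameters to exponential precision.

*Step 1: An automaton.* Let $\ell$ be large and $T=2^\ell$. Consider an automaton that starts in the all-zero state and counts the ones among $T$ coin bits. On reading the last bit, it sets a halt bit, and it sets an accept bit if the count exceeds a fixed threshold. Halted states never change.

Its transition map $\mathsf{next}$ needs two counters and a comparator, hence $O(\ell)$ state bits and NOR gates. We let the coin enter only through $\mathrm{NOR}(\mathsf{coin},\mathsf{halt})$, so that an undefined coin is harmless after halting.

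*Step 2: The game.* Put $N_j=A^j\ell$ for $j=1,\dots,4$, where $A$ is a large integer constant. Take three switches of sizes $N_1,N_2,N_3$, with parameters $b,b_+,b_+$ and coordinates $w_1,w_2,w_3$. They serve as coin, clock, and reset. Their fields involve no other agents, so they evolve independently.

All gates use groups of size $N_4$. With $W$ from Lemma A6 and $W_1=W+4D$, add the following components:

- a gate $\mathsf{coin}$ with input $w_1$, and a gate $\mathsf{reset}$ with input $-w_3-5/2$;
- a flip-flop $(q,\bar q)$ whose $\mathsf{set}$ and $\mathsf{clr}$ gates have inputs $w_2-5/2$ and $-w_2-5/2$;
- two banks of latches, each able to store a state, with hold signals $\mathrm{NOR}(\bar q,\mathsf{reset})$ and $\mathrm{NOR}(q,\mathsf{reset})$;
- for each bank, a circuit that computes its data bitwise as $\mathrm{NOR}(\neg\,\mathsf{next}(\text{other bank},\mathsf{coin}),\mathsf{reset})$.

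Each data bit and its complement pass through at least $W_1/d$ final inverters, with the appropriate parity. Let $\Lambda=O(\ell)$ bound the depth of the data circuits.

All gate inputs satisfy Lemma A7 for a constant $K_0$. In the rank-one case, $K_0$ and $b_\pm$ are absolute constants, so every field lies between two positive absolute constants. This determines $\beta_1$ and $B$. In the polymatrix case, we take $|b_\pm|\le(\beta-1)/2$, so all atomic norms are at most one.

The game has $O(\ell^2)$ agents. Given $k$, choose $\ell=\Theta(\sqrt k)$ and give the unused agents the constant field 1.

*Step 3: A typical past.* Run the stationary process up to time 0. Take $c\le C$ valid in Lemmas A5 and A6, and choose $A>(2C+1)/c$. The following four statements hold together with probability $1-o(1)$, uniformly in $b$.

(i) All gate groups are regular on $[-3e^{2CN_3},0]$. This follows from Lemma A5 and a union bound.

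(ii) Let $-\sigma$ be the last time before 0 with $w_3\le-2$, and put $t_0=-\sigma-W$. Then $e^{cN_3}\le\sigma\le e^{2CN_3}$. Moreover, $\mathsf{reset}=1$ on $[t_0-e^{cN_3}/2,\,t_0]$ and $\mathsf{reset}=0$ on $[t_0+W+D,\,0]$.

To see this, run the reversible reset switch backward from time 0, where $w_3\ge2$ with probability $1-o(1)$. Lemma A6(a) and (c) bound $\sigma$. Lemma A6(a), applied at the backward stopping time $\sigma$, gives $w_3\le-3$ on $[-\sigma-e^{cN_3},\,t_0]$. Lemma A7 then gives the values of $\mathsf{reset}$.

(iii) We have $|w_2(t_0)|\ge2$. Let $t_{j+1}$ be the first time after $t_j$ at which $|w_2|\ge2$ with the opposite sign. For $0\le j\le T$,

$$e^{cN_2}\le t_{j+1}-t_j\le e^{2CN_2},$$

and on $[t_j+W,\,t_j+e^{cN_2}]$ we have $|w_2|\ge3$, with the sign of $w_2(t_j)$. In particular, $t_{T+1}<0$.

Indeed, the clock is stationary given the reset path. Apply Lemma A6, the strong Markov property, and a union bound over $j$.

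(iv) For $1\le j\le T$, put $\zeta_j=1[w_1(t_j-(\Lambda+4)D)\ge2]$. Then $\mathsf{coin}=\zeta_j$ on $[t_j-(\Lambda+3)D,\,t_j]$. This follows from Lemma A6(a) and (b), given the other two switches, because $Te^{-cN_1}=o(1)$.

Given the other two switches, the sampling times in (iv) are fixed and at least $e^{cN_2}$ apart. By Lemma A6(c), the law of $(\zeta_j)$ is within

$$T(1-e^{-CN_1})^{\lfloor e^{cN_2}\rfloor}=o(1)$$

of that of independent Bernoulli bits with mean $p_{N_1}(b)$.

*Step 4: Correct execution.* Assume (i)–(iv). Suppose $w_2(t_j)\ge2$. Then the clock flip-flop has $\mathsf{clr}=0$ on $[t_j+D,t_{j+1}]$ and $\mathsf{set}=1$ on $[t_j+W+D,\,t_j+W+3D]$. The opposite sign is symmetric. By Lemma A8(a), on $[t_j+W_1,t_{j+1}]$ one bank has $\mathsf{hold}=1$ and the other has $\mathsf{hold}=0$. Call the former *active* in period $j$. The two banks alternate in this role.

Put $y_0=0$ and $y_{j+1}=\mathsf{next}(y_j,\zeta_{j+1})$. We claim that, for $0\le j\le T$, the active bank shows $y_j$ on $[t_j,t_{j+1}]$.

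For $j=0$, the reset forces both hold signals to 0 on $[t_0-3D,t_0]$. By Lemma A8(c), all data show 0 on $[t_0-3D,\,t_0+W_1]$. Lemma A8(b) gives the claim.

Assume the claim for some $j<T$. By (iv) and Lemma A8(c), the data of the other bank show $y_{j+1}$ on $[t_{j+1}-3D,\,t_{j+1}+W_1]$. Its hold signal is 0 on $[t_{j+1}-3D,t_{j+1}]$ and 1 on $[t_{j+1}+W_1,t_{j+2}]$. Lemma A8(b) gives the claim for $j+1$.

The state $y_T$ is halted. In period $T$, the inactive bank therefore receives data $y_T$ regardless of the coin, and both banks show $y_T$ throughout the second half of that period. If both show $y_T$ up to a time $t\ge t_{T+1}$, their data show $y_T$ up to $t+d$. By Lemma A8(b), so do the banks, whatever the clock does. By induction, both banks show $y_T$ at time 0.

Let $\mathcal E\subset S$ be the event that the accept latch of the first bank shows 1. We have proved that $\pi(\mathcal E)$ is within $o(1)$ of the acceptance probability of the automaton on independent Bernoulli$(p_{N_1}(b))$ bits.

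*Step 5: Two nearby games.* Divide $[b_-,b_+]$ into $R=\lceil2^{\ell/3}\rceil$ equal parts. By Lemma A6(b), some adjacent endpoints $b,b'$ satisfy $p_{N_1}(b')-p_{N_1}(b)\ge1/(2R)$. Set the threshold to $T$ times the average of these two probabilities.

By Chebyshev's inequality, the two acceptance probabilities are within $4R^2/T=o(1)$ of 0 and 1, respectively. Hence $d_{\rm TV}(\pi,\pi')=1-o(1)$. The two games differ only in the coin switch, by $O(1/R)=2^{-\Omega(\sqrt k)}$. Finally, Lemma A4 shows that any evaluation algorithm needs $\Omega(R/k)$ interactions. ∎

**Proof of Corollary 1** For $\beta>1$, apply Theorem 5. For $\xi=2$, $\pi$ is stationary for the chain that picks a uniform agent and resamples its strategy with mean $\tanh h_i$. Couple two copies optimally at each update. The absolute coefficients of $h_i$ sum to at most $\beta<1$, so the largest disagreement probability of an agent contracts by the factor $1-(1-\beta)/k$ per step. The chain is therefore within $1/8$ of $\pi$ after $T=O(k\ln k)$ steps. As in the proof of Theorem 4, $O(T^2)$ interactions simulate each step to within $1/(8T)$. ∎
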